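# On the role of the regressor's law in a functional linear model with noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar response depends linearly on a random function $X$, of which only $L$ noisy measurements per subject are available. For Gaussian $X$, the noise is known to double the degree of ill-posedness, and a polynomially large panel is needed to undo this. We develop a minimax theory for each individual law of $X$. For every bounded regressor observed in white noise, under the usual link condition, we determine the minimax risk up to a constant. It is governed by the covariance of the conditional mean of $X$. For smooth slopes and moderate panels, one further measurement suffices to attain this risk without knowing the law. We then prove that the doubling and the critical panel size are universal. They hold up to constants for every sub-Gaussian law, with arbitrarily dependent scores, even if the law is known, and also for measurements at random times. In white noise, with eigenvalues of order $j^{-a}$, the doubling remains universal exactly as long as $L=o((\log n)^a)$. Without sub-Gaussianity both conclusions fail by powers of $n$.

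## 1. Introduction

In applications of functional regression the explanatory curve is rarely seen exactly. Let $X$ be a random element of $\mathbb H=L^2[0,1]$ and let
$$Y=\langle\beta,X\rangle+\sigma\varepsilon. \tag{1a}$$
The slope $\beta$ is to be estimated from $n$ independent copies of $(Y,O)$. The record $O$ is either a panel
$$Z_\ell=X+\varsigma\,\Xi_\ell,\qquad \ell=1,\dots,L, \tag{1b}$$
with Gaussian white noises $\Xi_\ell$, or a set of point measurements
$$(U_\ell,V_\ell),\qquad V_\ell=X(U_\ell)+\varsigma\,\eta_\ell,\qquad \ell=1,\dots,L, \tag{1c}$$
at uniformly distributed times. The errors $\varepsilon,\eta_\ell$ are standard normal. The regressor, the times and all errors are independent.

Suppose the covariance of $X$ has eigenvalues of order $j^{-a}$. If $X$ is observed, the problem has degree of ill-posedness $a$ (Hall and Horowitz [2007], Cardot and Johannes [2010]). Bereswill and Johannes [2011] found the minimax rate in model (1b) for Gaussian $X$ and drew two conclusions. For bounded $L$ the degree doubles to $2a$. For slopes of smoothness $p$, the noise-free rate returns only when $L\gtrsim n^{a/(2p+a+1)}$. For model (1c), studied since Yao et al. [2005], the corresponding rates were recently established by Yan and Yao [2026a, 2026b]; see also Cai and Li [2026]. The preprint [20] treats instance optimality among spectral estimators for Gaussian covariates.

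These results concern Gaussian regressors, or the least favourable law in a class. They leave open whether the two conclusions describe the noise or merely the Gaussian law. A non-Gaussian curve can be denoised nonlinearly, and its fine details may be predictable from its coarse shape, so it is conceivable that the noise is much less harmful.

The aim of this paper is to settle this question. We first express the minimax risk for a given law through the covariance of $\mathbb E[X\mid O]$. Our main result is that for sub-Gaussian $X$ and fixed $L$, this covariance has, after standardisation, eigenvalues no larger in order than in the Gaussian case. No dependence among the scores can then improve the rate, not even by a logarithm. We also find the largest possible improvement as $L$ grows.

Several ingredients are classical. Replacing $X$ by $\mathbb E[X\mid O]$ is regression calibration (Carroll et al. [2006]). The influence of the regressor's law on efficiency in the scalar model was studied by Bickel and Ritov [1987]. Our rate functional is of the type introduced by Pinsker [1980] and used for noise-free random designs by Pathak et al. [2024]. For an unknown law we estimate an optimal instrument (Newey [1990]) by regressing one noisy copy on another (Lehtinen et al. [2018]). The eigenvalue bound uses polynomial approximation in the spirit of Cohen and DeVore [2016]. Such approximation alone loses in the exponent, and we remove the loss by a nuclear norm estimate.

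Section 2 contains the assumptions and the rate functional. The results are stated in Section 3 and proved in Section 4.

## 2. Background to the minimax theory

Let $\{\psi_j\}_{j\ge1}$ be the trigonometric basis; in model (1b) any orthonormal basis would do. Write $f_j=\langle f,\psi_j\rangle$ and $\|f\|_t^2=\sum_j j^{2t}f_j^2$, and let $|\cdot|$ be the norm of $\ell^2$. Let $\Pi_m$ be the projection onto $\mathbb H_m=\mathrm{span}(\psi_1,\dots,\psi_m)\cong\mathbb R^m$, and let $[K]_m$ be the upper left $m\times m$ block of an operator $K$. We fix
$$a>1,\quad p>1/2,\quad -a/2\le s<p,\quad \sigma,\varsigma,\rho,b>0,\quad d\ge1,\quad \kappa\ge3 .$$
Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\gtrsim,\sim$ depend on these numbers only.

**ASSUMPTION (A.1).** *$X$ is centred and its covariance $\Gamma$ satisfies $d^{-1}\|f\|_{-a}\le\|\Gamma f\|\le d\|f\|_{-a}$ for all $f\in\mathbb H$.*

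This is the link condition of Bereswill and Johannes [2011]. With $\Lambda=\mathrm{diag}(j^{-a})$, operator monotonicity of the square root gives $d^{-1}\Lambda\le\Gamma\le d\Lambda$. Call $\xi_j=j^{a/2}X_j$ the scores of $X$. Among the laws $P$ of $X$ satisfying (A.1) we consider two classes:

- $\mathcal B$ consists of those with $\|X\|\le b$ almost surely.
- $\mathcal S$ consists of the sub-Gaussian ones, for which $\mathbb E e^{\langle v,\xi\rangle}\le e^{\kappa|v|^2/2}$ for all $v\in\ell^2$.

With $\mathcal F=\{f:\|f\|_p^2\le\rho\}$, the minimax risk at the law $P$ is
$$\mathcal R_{n,L}(P)=\inf_{\hat\beta}\sup_{\beta\in\mathcal F}\mathbb E\|\hat\beta-\beta\|_s^2 .$$
The estimator may depend on $P$. The value $s=0$ gives the $L^2$-risk, and $s=-a/2$ is equivalent to the prediction risk. The rate belonging to the degree of ill-posedness $\alpha$ is
$$r_\alpha(n)=n^{-2(p-s)/(2p+\alpha+1)}.$$

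Let $W=\mathbb E[X\mid O]$ and let $\Gamma_L$ be its covariance. Let $Z_0=X+\varsigma\Xi_0$ be one further white noise measurement, and let $\Gamma_L^+$ be the covariance of $\mathbb E[X\mid O,Z_0]$. In model (1b) we have $\Gamma_L^+=\Gamma_{L+1}$, and the panel mean $Z=X+\tau\Xi$, with $\tau^2=\varsigma^2/L$, is sufficient. Comparison with the best linear predictor gives, in that model,
$$\Gamma\ \ge\ \Gamma_L\ \ge\ \Gamma(\Gamma+\tau^2)^{-1}\Gamma\ \ge\ c\Lambda^2 . \tag{2}$$
The middle inequality is an equality for Gaussian $X$. In both models $c\Lambda^2\le\Gamma_L^+\le\Gamma$.

For a strictly positive operator $K\le d\Lambda$ define
$$\delta_n(K)=\sup\Big\{\sum_{j\le m}j^{2s}\Omega_{jj}\ :\ m\ge1,\ \ 0\le\Omega\le(n[K]_m)^{-1},\ \ \sum_{j\le m}j^{2p}\Omega_{jj}\le1\Big\}. \tag{3}$$
The matrices $\Omega$ occurring here are called feasible. Put $\widetilde K=\Lambda^{-1/2}K\Lambda^{-1/2}$. Let $\mu_j(\widetilde K)$ be its $j$-th min-max eigenvalue, that is, the infimum of the norms of its compressions to subspaces of codimension less than $j$.

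**LEMMA 1.** *(a) If $\mu_j(\widetilde K)\le Aj^{a-\alpha}$ for all $j$, where $A\ge1$ and $\alpha\ge a$, then $\delta_n(K)\gtrsim r_\alpha(nA)$. In particular, $\delta_n(K)\gtrsim r_a(n)\ge1/n$ always holds.*

*(b) If $\langle\widetilde Kv,v\rangle\ge\mu\sum_{j\le m}v_j^2$ for all $v\in\ell^2$, then $\delta_n(K)\le m^{2s+a+1}/(n\mu)+m^{-2(p-s)}$.*

**Examples of rates.** Lemma 1 gives $\delta_n(\Gamma)\sim r_a(n)$, the rate for an observed regressor. For Gaussian $X$ with $\Gamma=\Lambda$ in model (1b), $\widetilde\Gamma_L$ is diagonal with entries of order $\min(1,Lj^{-a})$. Hence $\delta_n(\Gamma_L)\sim r_a(n)+r_{2a}(nL)$, the rate of Bereswill and Johannes [2011].

## 3. The effect of the law of the regressor

**THEOREM 1 (Lower bound).** *Let $n,L\ge1$.*

*(i) In both models, $\mathcal R_{n,L}(P)\gtrsim\delta_n(\Gamma_L^+)$ for every $P$ satisfying (A.1).*

*(ii) In model (1b), $\mathcal R_{n,L}(P)\gtrsim\delta_n(\Gamma_L)$ for every $P\in\mathcal B$.*

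We now construct estimators in model (1b). Let $m=\lceil n^{1/(2p+a)}\rceil$. For a positive definite $m\times m$ matrix $K$, let $A_K$ be a measurable choice of a matrix that minimises, up to a factor two,
$$\sup_{f\in\mathbb H_m,\ \|f\|_p\le1}\|f-Af\|_s^2+\sum_{j\le m}j^{2s}\big(A(nK)^{-1}A^\top\big)_{jj}. \tag{4}$$
If $P$ is known, take $K=[\Gamma_L]_m$ and
$$\hat\beta=A_KK^{-1}\,\frac1n\sum_{i=1}^nY^{(i)}\Pi_mW^{(i)} . \tag{5}$$

If $P$ is unknown, suppose that $Z_0$ is observed too. Given $\vartheta>0$ and $n\ge3$, set
$$\Delta=m^{2a}\log n,\qquad M=\lceil(L\Delta)^{1/(a-1)}\rceil,\qquad N=\lceil n^\vartheta L^{-1/(a-1)}\Delta\rceil .$$
Let $\mathcal D$ be the class of maps
$$\phi(z)=\sum_{i\le N}x_ie^{-\|z-x_i\|^2/2\tau^2}\Big/\sum_{i\le N}e^{-\|z-x_i\|^2/2\tau^2},\qquad z\in\mathbb H_M,$$
where the $x_i$ range over a minimal $n^{-C}$-net of the ball of radius $b$ in $\mathbb H_M$, with $C$ large. Split the sample into three nearly equal parts.

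1. On the first part, fit $\hat\phi\in\mathcal D$ by least squares regression of $\Pi_MZ_0$ on $\Pi_MZ$. Put $\widehat W=\Pi_m\hat\phi(\Pi_MZ)$.
2. Let $\widehat B_2,\widehat B_3$ be the means of $\widehat W(\Pi_mZ_0)^\top$ over the second and third parts. Let $\hat g$ be the mean of $Y\widehat W$ over the third part.
3. With $\widehat K=(\widehat B_2+\widehat B_2^\top)/2$, let $\check\beta$ be the $\|\cdot\|_s$-projection of $A_{\widehat K}\widehat B_3^{-1}\hat g$ onto $\mathcal F\cap\mathbb H_m$. Put $\check\beta=0$ whenever this is undefined.

The difficulty of learning the denoiser is measured by $\chi_L(P)=\mathbb E\big[(dP_{Z|X}/dP_Z)(Z)\big]$.

**THEOREM 2 (Upper bound).** *Consider model (1b) and $P\in\mathcal B$.*

*(i) The estimator (5) has maximal risk $\lesssim\delta_n(\Gamma_L)$. Consequently*
$$\mathcal R_{n,L}(P)\sim\delta_n(\Gamma_L)\qquad\text{for all }n,L\ge1 .$$

*(ii) Suppose $0<\vartheta<1-\frac{2a(2a-1)}{(a-1)(2p+a)}$ and $\chi_L(P)L^{1/(a-1)}\le n^\vartheta$. Then the estimator $\check\beta$, which does not depend on $P$, satisfies*
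$$\sup_{\beta\in\mathcal F}\mathbb E\|\check\beta-\beta\|_s^2\le C_\vartheta\,\mathcal R_{n,L}(P).$$

We show below that $\chi_L(P)\le e^{CL}$ on $\mathcal B$. For sufficiently smooth slopes and $L\le c_\vartheta\log n$, part (ii) therefore covers all bounded laws at once. Not knowing the law then costs at most one measurement per subject.

It remains to find out how large the covariance of a nonlinear denoiser can be.

**PROPOSITION 1.** *Let $P\in\mathcal S$. In both models $\mathrm{tr}\,\widetilde\Gamma_L^+\lesssim L^{1/a}$ and*
$$\mu_j(\widetilde\Gamma_L^+)\le C_L\,j^{-a}\qquad\text{for all }j\ge1,$$
*where $C_L$ does not depend on $P$. In model (1b) one may take $C_L=\exp(CL^{1/a})$.*

This leads to our main result.

**THEOREM 3 (Universality).** *(i) In both models, for all $n,L\ge1$ and every $P\in\mathcal S$,*
$$r_a(n)+r_{a+1}(nL^{1/a})+r_{2a}(nC_L)\ \lesssim\ \mathcal R_{n,L}(P)\ \lesssim\ r_a(n)+r_{2a}(nL).$$
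*For $L\ge2$ the upper bound is attained by an estimator that does not depend on $P$.*

*(ii) In model (1b) the lower bound is sharp, up to the constant in the exponent of $C_L$. For all $n,L\ge1$ there is a $P\in\mathcal S$ with*
$$\mathcal R_{n,L}(P)\lesssim r_a(n)+r_{a+1}(nL^{1/a})+r_{2a}\big(n\exp(cL^{1/a})\big).$$

Three consequences follow by comparing terms.

- For bounded $L$, in both models, $\mathcal R_{n,L}(P)\sim r_{2a}(n)$ for every $P\in\mathcal S$.
- In both models and for any sequence $P_n\in\mathcal S$, we have $\mathcal R_{n,L_n}(P_n)=O(r_a(n))$ if and only if $n^{a/(2p+a+1)}=O(L_n)$.
- In model (1b), $\mathcal R_{n,L_n}(P)=r_{2a}(n)\,n^{o(1)}$ holds uniformly over $\mathcal S$ if and only if $L_n=o((\log n)^a)$.

**Examples of rates (continued).** Neither the doubling nor the critical panel size is determined by the covariance alone. The following examples in model (1b), verified in Section 4.6, belong to $\mathcal B$ for suitable $b$ and $d$.

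*(Phase variation.)* Let $a>2$ and $X=\omega\,G(\cdot-T)$. Here $\omega$ is a random sign, $T$ is an independent uniform shift, and $G$ is real and periodic with squared Fourier coefficients of order $(1+|k|)^{-a}$. Then $\mathcal R_{n,L}(P)\sim r_a(n)$ as soon as $L\ge Cn^{2/(2p+a+1)}$. A Gaussian process with the same covariance needs $L\gtrsim n^{a/(2p+a+1)}$. Moreover $\chi_L(P)\lesssim L$, so for large $p$ the estimator $\check\beta$ achieves this saving without knowing that $X$ is a shifted template.

*(Intermittent regressors.)* Fix $L$. Every $P\in\mathcal B$ has risk at least of order $r_{a+1}(n)$. Conversely, for each $\alpha>a+1$ there is a $b$ such that, for every $n$, some $P\in\mathcal B$ has $\mathcal R_{n,L}(P)\le C_\alpha r_\alpha(n)$. The best degree of ill-posedness among bounded regressors thus approaches $a+1$, which is less than $2a$.

The extremal laws here and in Theorem 3(ii) depend on $n$. In model (1c) we do not determine the growth of $C_L$.

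## 4. Proofs

### 4.1 Proof of Lemma 1

For a matrix $F$ with $m$ rows,
$$FF^\top\le(n[K]_m)^{-1}\iff F^\top[K]_mF\le I/n. \tag{6}$$

(a) Let $m=\lceil(nA)^{1/(2p+\alpha+1)}\rceil$. On some subspace of codimension less than $m$ we have $\widetilde K\le2m^{2p+a+1}/n$. This subspace contains an $m$-dimensional space of vectors supported on $(m,3m]$. Let $\Pi$ be the projection onto the latter. By (6), the $3m\times3m$ matrix $\Omega=(3m)^{-2p-a-1}\Lambda^{-1/2}\Pi\Lambda^{-1/2}$ is feasible, and $\sum_j j^{2s}\Omega_{jj}\gtrsim m^{-2(p-s)}$. The last assertion is the case $A=d$, $\alpha=a$.

(b) Every feasible $\Omega$ has $\Omega_{jj}\le j^a/(n\mu)$ for $j\le m$, and $\sum_{j>m}j^{2s}\Omega_{jj}\le m^{-2(p-s)}$. ∎

### 4.2 Proof of Theorem 1

Let $I_\beta(f)$ be the Fisher information of $(Y,O)$ at $\beta$ in direction $f$, and put $X_f=\langle f,X\rangle$. At $\beta=0$ it equals $\sigma^{-2}\langle\Gamma_Lf,f\rangle$. For $\beta\ne0$ the response itself carries information about $X$, which the next two lemmas control.

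**LEMMA 2.** *If $\varsigma^2\|\beta\|^2\le\sigma^2/2$, then $I_\beta(f)\le2\sigma^{-2}\langle\Gamma_L^+f,f\rangle$.*

*Proof.* Realise the regression error as $\sigma\varepsilon=\varsigma\langle\beta,\Xi_0\rangle+\sigma'\varepsilon'$, where $\varepsilon'$ is an independent standard normal variable and $\sigma'^2\ge\sigma^2/2$. Then $Y=\langle\beta,Z_0\rangle+\sigma'\varepsilon'$. Since $\mathbb E[\varepsilon'\mid\varepsilon,X,O]=\sigma'\varepsilon/\sigma$, the score function is
$$\sigma^{-1}\mathbb E[\varepsilon X_f\mid Y,O]=\sigma'^{-1}\mathbb E[\varepsilon'X_f\mid Y,O].$$
Conditioning on $(\varepsilon',O,Z_0)$ instead increases the second moment and yields $\sigma'^{-1}\varepsilon'\,\mathbb E[X_f\mid O,Z_0]$. ∎

**LEMMA 3.** *In model (1b), for $P\in\mathcal B$, $\|\beta\|^2\le\rho$ and every integer $k\ge1$,*
$$I_\beta(f)\le C_k\big(\langle\Gamma_Lf,f\rangle+\|\beta\|^{2k}\|f\|^2\big).$$

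*Proof.* Write $\beta=\sigma\lambda e$ with $\lambda\ge0$ and $\|e\|=1$. Put $S=\langle e,X\rangle$ and $T=\lambda(S-\mathbb E[S\mid Z])$. With $\varphi$ the standard normal density,
$$\sigma^2I_\beta(f)=\mathbb E\int\frac{(\mathbb E[X_f\varphi'(y-T)\mid Z])^2}{\mathbb E[\varphi(y-T)\mid Z]}\,dy .$$
By Jensen's inequality the denominator is at least $\varphi(y)e^{-\lambda^2b^2/2}$. Expanding $\varphi'(y-T)/\varphi(y)$ in Hermite polynomials gives
$$I_\beta(f)\lesssim\sum_{r\ge0}\frac{r+1}{r!}\,\mathbb E(\mathbb E[X_fT^r\mid Z])^2\le C_k\Big(\sum_{r<k}u_r^2+\lambda^{2k}\|f\|^2\Big),$$
where $u_r^2=\lambda^{2r}\mathbb E(\mathbb E[X_fS^r\mid Z])^2$. We used the binomial formula for $r<k$, and $|T|\le2\lambda b$ for $r\ge k$. Now $u_0^2=\langle\Gamma_Lf,f\rangle$ and $u_k\le C_k\lambda^k\|f\|$. So it suffices to show that $u_r\le C_k(u_0+u_k)$ for $r<k$.

Let $Z^\perp$ be the part of $Z$ orthogonal to $e$, and let $\theta=\langle Z,e\rangle/\tau^2$. Define
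$$H(\theta)=\mathbb E[e^{\theta S-S^2/2\tau^2}\mid Z^\perp],\qquad G(\theta)=\mathbb E[X_fe^{\theta S-S^2/2\tau^2}\mid Z^\perp],$$
with $\theta$ treated as a parameter. Given $Z^\perp$, the variable $\theta$ has density $Hg$, where $g$ is the $N(0,\tau^{-2})$ density. Moreover $\mathbb E[X_fS^r\mid Z]=G^{(r)}/H$. Put $w=g/H$ and $[F]^2=\mathbb E\int F^2w\,d\theta$, so that $u_r=\lambda^r[G^{(r)}]$.

We have $w'/w=-\tau^2\theta-H'/H$ and $|H'/H|\le b$. Let $F$ be $G$ or one of its derivatives. Both $F$ and $1/H$ grow at most exponentially, so we may integrate by parts:
$$[\tau^2\theta F]^2=\mathbb E\int\tau^2\theta F^2\Big(-w'-w\frac{H'}H\Big)\le\tau^2[F]^2+[\tau^2\theta F]\big(2[F']+b[F]\big).$$
Hence $[\tau^2\theta F]\le2[F']+(\tau+b)[F]$. Applying this to $F'$ gives
$$[F']^2=-\mathbb E\int F\Big(F''+F'\frac{w'}w\Big)w\le[F]\big(3[F'']+(\tau+2b)[F']\big).$$
As $\tau$ and $\lambda$ are bounded, $u_r^2\le Cu_{r-1}(u_{r+1}+u_r)$. Thus $u_r\le\gamma u_{r+1}+C_\gamma u_{r-1}$ for every $\gamma>0$. Induction on $r$ turns this into $u_r\le\gamma u_{r+1}+C_{\gamma,r}u_0$ for every $\gamma>0$, and the claim follows. ∎

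*Proof of the theorem.* In case (i) put $K=\Gamma_L^+$ and $\gamma=1$. In case (ii) put $K=\Gamma_L$ and $\gamma=n^{-2p/(2p+2a+1)}$. Every feasible $\Omega$ has $\mathrm{tr}\,\Omega\lesssim\gamma$. In case (ii) this follows from (2) and Lemma 1(b) with $s=0$. By Lemma 2, or by Lemma 3 with $k\ge(2p+2a+1)/2p$,
$$I_\beta(f)\lesssim\langle Kf,f\rangle+\|f\|^2/n\qquad\text{whenever }\|\beta\|^2\le c\gamma . \tag{7}$$

Write a feasible $\Omega$ as $FF^\top$, where $F$ has $q$ linearly independent columns. After multiplying $F$ on the right by an orthogonal matrix, its columns are orthogonal for the quadratic form $\|f\|_p^2+\|f\|^2/\gamma$. For a small constant $c_1$, every slope $\beta=c_1F\theta$ with $\theta\in[-1,1]^q$ then lies in $\mathcal F$ and satisfies (7). By (6) and $F^\top F\le I$, the Fisher information matrix of the whole sample for $\theta$ is at most $CI$.

Give $\theta$ the prior density $\prod_i\cos^2(\pi\theta_i/2)$, whose information matrix is $\pi^2I$. The van Trees inequality (Van Trees [1968], Gill and Levit [1995]) bounds the Bayes error matrix below by the inverse of the sum of the mean sample information and the prior information. Hence $\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\ge cI$ for every $\hat\theta$. By projection in $\|\cdot\|_s$ we may assume $\hat\beta=c_1F\hat\theta$. The Bayes risk is therefore $\gtrsim\sum_jj^{2s}\Omega_{jj}$. ∎

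### 4.3 Proof of Theorem 2

*The shrinkage step.* Put $\Sigma=(nK)^{-1}$. Expression (4) is the maximum of
$$\sum_jj^{2s}\big((I-A)\Omega(I-A)^\top+A\Sigma A^\top\big)_{jj}$$
over the compact convex set of $\Omega\ge0$ with $\sum_j j^{2p}\Omega_{jj}\le1$. This function is convex in $A$ and affine in $\Omega$, so the infimum and the maximum may be exchanged. For fixed $\Omega$ the infimum is $\sum_jj^{2s}\Omega'_{jj}$, where
$$\Omega'=\Omega-\Omega(\Omega+\Sigma)^{-1}\Omega=\Sigma-\Sigma(\Omega+\Sigma)^{-1}\Sigma .$$
Thus $0\le\Omega'\le\Omega$ and $\Omega'\le\Sigma$. If $K\ge[\Gamma_L]_m/2$, then $\Omega'/2$ is feasible for $\Gamma_L$, so (4) is at most $4\delta_n(\Gamma_L)$ at $A_K$. Also $\|\beta-\Pi_m\beta\|_s^2\lesssim r_a(n)\lesssim\delta_n(\Gamma_L)$. Hence, for any statistic $\tilde\beta\in\mathbb H_m$,
$$\mathbb E(\tilde\beta-\Pi_m\beta)(\tilde\beta-\Pi_m\beta)^\top\le C(nK)^{-1}\ \Longrightarrow\ \mathbb E\|A_K\tilde\beta-\beta\|_s^2\lesssim\delta_n(\Gamma_L). \tag{8}$$
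The same holds with both expectations restricted to an event. From now on $K=[\Gamma_L]_m$. The choice of $m$ gives
$$\mathbb E\langle\beta-\Pi_m\beta,X\rangle^2\le d\rho/n. \tag{9}$$

*(i).* Let $\tilde\beta$ be (5) without the factor $A_K$. The vector $K^{-1/2}\Pi_mW$ is isotropic, and $\mathbb E[Y^2\mid O]\le\sigma^2+\rho b^2$. So $K^{1/2}(\tilde\beta-\Pi_m\beta)$ has covariance at most $CI/n$. Its mean is $\mathbb E[K^{-1/2}\Pi_mW\langle\beta-\Pi_m\beta,X\rangle]$, whose squared norm is bounded by (9). Now apply (8) and Theorem 1(ii).

*(ii).* We may assume $n$ large, since $\check\beta\in\mathcal F$ and $\delta_n(\Gamma_L)\gtrsim1/n$. All $o(\cdot)$ terms below are uniform in $P$ and $L$.

First we approximate $W$. Put $W^M=\mathbb E[\Pi_MX\mid\Pi_MZ]$. The conditional mutual information $I(X;Z\mid\Pi_MZ)$ is at most $\mathbb E\|X-\Pi_MX\|^2/2\tau^2$. Pinsker's inequality and $\|X\|\le b$ therefore give $\mathbb E\|W-W^M\|^2\lesssim LM^{1-a}$.

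Next we use the importance sampling argument of Agapiou et al. [2017]. Let the atoms $x_i$ of $\phi$ be independent copies of $\Pi_MX$. Let $w_i$ be the density at $x_i$ of the law of $\Pi_MX$ given $\Pi_MZ$, relative to its unconditional law. Then
$$\|\phi-W^M\|\le\Big\|\frac1N\sum_iw_ix_i-W^M\Big\|+b\,\Big|\frac1N\sum_iw_i-1\Big| .$$
Both terms involve means of conditionally independent centred variables, and $\mathbb Ew_i^2\le\chi_L(P)$ by data processing. Some choice of atoms thus has $\mathbb E\|\phi-W^M\|^2\le4b^2\chi_L(P)/N$. Since $L$ and $M$ are bounded by powers of $n$, moving the atoms to the net costs $O(1/n)$. Also $\log|\mathcal D|\lesssim NM\log n$.

The excess squared loss of $\phi$ is
$$e_\phi=\|\phi-W^M\|^2-2\langle\Pi_MZ_0-W^M,\phi-W^M\rangle .$$
Given $\Pi_MZ$, the vector $\Pi_MZ_0-W^M$ is centred and sub-Gaussian with a bounded constant, and $\|\phi-W^M\|\le2b$. For a small constant $c_1$ it follows that
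$$\mathbb Ee^{-c_1e_\phi}\le e^{-c\,\mathbb E\|\phi-W^M\|^2},\qquad \mathbb Ee^{c_1e_\phi}\le e^{C\,\mathbb E\|\phi-W^M\|^2}.$$
By Markov's inequality and a union bound, with probability at least $1-2/n$ over the first part of the sample,
$$\mathbb E\|\widehat W-\Pi_mW\|^2\lesssim LM^{1-a}+\frac{\chi_L(P)}N+\frac{NM\log n}n=o(m^{-2a}). \tag{10}$$
Indeed, the first two terms are at most $1/\Delta$. The third is at most $4n^{\vartheta-1}\Delta^{a/(a-1)}\log n$, which is $o(m^{-2a})$ by the condition on $\vartheta$.

Condition on a first part satisfying (10). Let a bar denote multiplication of a matrix by $K^{-1/2}$ on both sides. Put $B=\mathbb E\widehat W(\Pi_mZ_0)^\top=\mathbb E\widehat W(\Pi_mW)^\top$. By (2), $\|K^{-1}\|\lesssim m^{2a}$. So (10) shows that $\bar B$ and the second moment matrix of $K^{-1/2}\widehat W$ are $I+o(1)$ in operator norm.

For unit vectors $u,v$, the variable $\langle u,\widehat W\rangle\langle v,Z_0\rangle$ is sub-Gaussian with a bounded constant. A union bound over $1/4$-nets of the sphere gives, with probability $1-O(1/n)$,
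$$\|\bar{\widehat B}_i-\bar B\|^2\lesssim m^{4a}(m+\log n)/n=o(1/m),\qquad i=2,3. \tag{11}$$
Here we used $2p+a>4a+2$, which follows from the condition on $\vartheta$. On this event $K/2\le\widehat K\le2K$.

For $\tilde\beta=\widehat B_3^{-1}\hat g$ we have $K^{1/2}(\tilde\beta-\Pi_m\beta)=\bar{\widehat B}_3^{-1}\zeta$, where $\zeta$ is the mean over the third part of
$$K^{-1/2}\widehat W\big(\langle\beta-\Pi_m\beta,X\rangle+\sigma\varepsilon-\varsigma\langle\Pi_m\beta,\Xi_0\rangle\big).$$
As in (i), $\mathbb E\zeta\zeta^\top\le CI/n$. Under (11), $\bar{\widehat B}_3^{-1}\zeta$ differs from $\bar B^{-1}\zeta$ by a vector of squared norm at most $|\zeta|^2/m$, and $\mathbb E|\zeta|^2/m\lesssim1/n$. Hence (8) applies with $\widehat K$, conditionally on the first two parts and restricted to the event (11). The final projection does not increase the loss. The exceptional events contribute $O(1/n)$. ∎

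*A bound on $\chi_L$.* Suppose the support of $P$ is partitioned into $k$ sets $E$ of diameter at most $R\tau$. Let $q_x$ be the density of $Z$ given $X=x$ relative to pure noise, and let $\bar x=\mathbb E[X\mid E]$. By Jensen's inequality the density of $Z$ is at least $P(E)e^{-R^2/2}q_{\bar x}$. For $x\in E$ we have $\int q_x^2/q_{\bar x}\le e^{R^2}$. Summing over $E$ gives
$$\chi_L(P)\le k\,e^{3R^2/2}. \tag{12}$$
With $k=1$ this yields $\chi_L(P)\le e^{CL}$ on $\mathcal B$.

### 4.4 Proof of Proposition 1

Write $O^+=(O,Z_0)$, so that $\langle\widetilde\Gamma^+_Lv,v\rangle=\mathbb E(\mathbb E[\langle v,\xi\rangle\mid O^+])^2$.

**The trace.** For any law $Q$, the entropy variational inequality gives $\langle v,\mathbb E_Q\xi\rangle\le\mathrm{KL}(Q,P)+\kappa|v|^2/2$. Hence $|\mathbb E_Q\xi|^2\le2\kappa\,\mathrm{KL}(Q,P)$. Taking for $Q$ the law of $X$ given $O^+$, we obtain
$$\mathrm{tr}\,\widetilde\Gamma_L^+\le2\kappa I(X;O^+)\le2\kappa\big(I(X;O)+I(X;Z_0)\big).$$
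In both models
$$I(X;O)\le\tfrac12\sum_j\log(1+2dL\varsigma^{-2}j^{-a})\lesssim L^{1/a}.$$
In (1b) this is the coordinatewise Gaussian capacity bound, which also covers $Z_0$. In (1c) condition on the times and put $\Psi=(\psi_j(U_\ell))_{\ell,j}$. The capacity bound is $\frac12\log\det(I+d\varsigma^{-2}\Lambda^{1/2}\Psi^\top\Psi\Lambda^{1/2})$, and we apply Hadamard's inequality with $\psi_j^2\le2$.

The eigenvalue bound takes five steps. In model (1c), constants may now depend on $L$.

**Step 1: cells.** Put $x=X/\tau_0$, where $\tau_0=\varsigma/\sqrt{L+1}$ in (1b) and $\tau_0=\varsigma$ in (1c). Then $O^+$ reduces to $x+\Xi$, accompanied in (1c) by the pairs $(U_\ell,x(U_\ell)+\eta_\ell)$. Let $h=(a-1)/2$ and $J=\lceil C_0L^{1/a}\rceil$. The number $C_0\ge1$ is chosen in Step 5, and the constants $c,C$ do not depend on it.

Divide the indices into the blocks $B_0=[1,J]$ and $B_\nu=(2^{\nu-1}J,2^\nu J]$, $\nu\ge1$. Let $y_{(\nu)}$ be the component of $y$ in block $\nu$, and let $y_{\le\nu}=\Pi_{2^\nu J}y$. For real or complex $y$ define
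$$\|y\|_*=\sup_{\nu\ge0}2^{h\nu}\|y_{(\nu)}\|\ \text{ in (1b)},\qquad \|y\|_*=\sup_{\nu\ge0}2^{h\nu}\|y_{(\nu)}\|+\sum_{\nu\ge0}\|y_{(\nu)}\|_\infty\ \text{ in (1c)}.$$
We claim that
$$\mathbb P\big(\|x-x_{(0)}\|_*^2\ge t\big)\le e^{CJ-A_0t},\qquad\text{where }A_0=A_0(C_0)\to\infty\text{ as }C_0\to\infty . \tag{13}$$

Averaging the sub-Gaussian bound over a Gaussian vector $v$ gives, for every finite index set $B$,
$$\mathbb E\exp(|\xi_B|^2/4\kappa)\le2^{|B|/2}. \tag{14}$$
For $\nu\ge1$ we have $2^{2h\nu}\|x_{(\nu)}\|^2\le CC_0^{-a}2^{-\nu}|\xi_{B_\nu}|^2$. So the supremum of these terms exceeds $t$ with probability at most
$$\min\Big(1,\sum_{\nu\ge1}e^{2^\nu(J-cC_0^at)}\Big)\le e^{J+1-cC_0^at}.$$
In (1c), Bernstein's inequality for trigonometric polynomials bounds $\|x_{(\nu)}\|_\infty$ by twice the maximum over a grid of $C2^\nu J$ points. Its sub-Gaussian norm is thus at most $C(2^\nu J)^{-h}\sqrt{\log(2^\nu J)}$. The sum of these bounds over $\nu\ge1$ tends to zero as $J\to\infty$. This proves (13).

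For $k\in\mathbb Z^J$ let $E_k$ be the event that $(x_1,\dots,x_J)$, rounded to the nearest integers, equals $k$. On $E_k$ we have $|\xi_j|\ge\tau_0j^{a/2}|k_j|/2$. Put $\theta=1/(4a+4)$. By (14) and $\tau_0^{-2}\le CJ^a$,
$$\sum_k\mathbb P(E_k)^\theta\le2^{J}\prod_{j\le J}\sum_{l\in\mathbb Z}e^{-c\tau_0^2j^al^2}\le\prod_{j\le J}C(J/j)^{a/2}\le e^{CJ}. \tag{15}$$

The cells are the events $E=E_k\cap\{t\le\|x-x_{(0)}\|_*^2<t+1\}$, $t=0,1,\dots$, of positive probability. Fix a cell, and put $\bar x=\mathbb E[x\mid E]$ and $y=x-\bar x$. On $E$ we have $\|y\|_*\le R$, where $R^2=C(t+J)$ in (1b) and $R^2=C(t+J^2)$ in (1c).

**Step 2: the likelihood on a cell.** Let $Q_E$ be the law of $O^+$ when $x=\bar x$. In terms of the noise variables under $Q_E$, the law at $\bar x+y$ has density
$$q(y)=e^{\langle y,\Xi\rangle-\|y\|^2/2}\prod_{\ell\le L}e^{y(U_\ell)\eta_\ell-y(U_\ell)^2/2}.$$
The product is absent in (1b). As $y$ is centred on $E$, Jensen's inequality gives $\mathbb E[1_Eq(y)]\ge\mathbb P(E)e^{-CR^2}$, where the expectation is over $X$ only.

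Define $T_E:\ell^2\to L^2(Q_E)$ by $T_Ev=\mathbb E[1_E\langle v,\xi\rangle q(y)]$. Revealing the cell can only increase the second moment of a conditional expectation. By Bayes' formula,
$$\langle\widetilde\Gamma_L^+v,v\rangle\le\sum_E\int\frac{(T_Ev)^2}{\mathbb E[1_Eq(y)]}\,dQ_E\le\sum_E\frac{e^{CR^2}}{\mathbb P(E)}\|T_Ev\|^2 . \tag{16}$$

**Step 3: expansion of the likelihood.** We claim that for each $\gamma\in(0,h)$ there is an expansion $q(y)=\sum_{\nu,i\ge0}\Phi_{\nu,i}(y)$ in $L^2(Q_E)$ such that, with $A=e^{C_\gamma R^2}$:

- (P1) $\Phi_{\nu,i}$ is a polynomial map of $y_{\le\nu}$, with values in a fixed subspace of dimension at most $A2^{\nu+(1+\gamma)i}$;
- (P2) $\|\Phi_{\nu,i}(y)\|\le a_{\nu,i}:=A2^{-h\nu-(h-\gamma)i}$ for all complex $y$ with $\|y\|_*\le2R$.

The white noise factor equals $\sum_\alpha y^\alpha H_\alpha/\sqrt{\alpha!}$, where the $H_\alpha$ are the orthonormal Hermite polynomials in the coordinates of $\Xi$. Assign $\alpha=0$ to $(\nu,i)=(0,0)$. Otherwise obtain $\alpha'$ from $\alpha$ by removing one unit at the largest index in its support. Let $\nu$ be the block of that index, and let $i=\sum_l\alpha'_l(1+\nu_l)$, where $\nu_l$ is the block of $l$. By the generating function of $i$, the number of $\alpha$ assigned to $(\nu,i)$ is at most
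$$1+2^\nu J\,2^{(1+\gamma)i}\prod_l\big(1-2^{-(1+\gamma)(1+\nu_l)}\big)^{-1}\le e^{C_\gamma J}2^{\nu+(1+\gamma)i}.$$
Since $\alpha!\ge\alpha'!$, the nonconstant terms assigned to $(\nu,i)$ have total squared norm at most
$$\|y_{(\nu)}\|^2\,2^{-2(h-\gamma)i}\exp\Big(\sum_l2^{2(h-\gamma)(1+\nu_l)}|y_l|^2\Big)\le e^{C_\gamma R^2}2^{-2h\nu-2(h-\gamma)i}.$$

A point factor equals $\sum_iy(U)^iH_i(\eta)/\sqrt{i!}$. For it take
$$\Phi_{\nu,i}(y)=\big(y_{\le\nu}^i-y_{\le\nu-1}^i\big)(U)\,H_i(\eta)/\sqrt{i!},$$
omitting the subtracted term when $\nu=0$. The bracket lies in a space of trigonometric polynomials of dimension at most $i2^\nu J+1$. For $i\ge1$ the norm is at most $i(2R)^i2^{-h\nu}/\sqrt{i!}\le e^{CR^2}2^{-h\nu-hi}$. For $i=0$ only $\Phi_{0,0}=1$ is nonzero.

Finally, the claim is preserved under products of factors that depend on independent noise variables, because norms and dimensions multiply. Assign the product of the terms $(\nu_1,i_1)$ and $(\nu_2,i_2)$ to
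$$\nu=\max(\nu_1,\nu_2),\qquad i=i_1+i_2+\min(\nu_1,\nu_2).$$
Each such product obeys (P1) and (P2) with $A^2$ in place of $A$. At most $2(i+1)^2$ products are assigned to $(\nu,i)$, and this factor is absorbed by starting from $\gamma/2$. The claim is proved.

We now fix $\gamma$ so small that $h':=(h-\gamma)/(1+2\gamma)>h-1/2$.

**Step 4: singular values on a cell.** Let $T_{\nu,i}v=\mathbb E[1_E\langle v,\xi\rangle\Phi_{\nu,i}(y)]$. The map $v\mapsto1_E\langle v,\xi\rangle$ into $L^2(P)$ has norm at most $C\,\mathbb P(E)^{1/4}$. Hence the Hilbert–Schmidt norm satisfies
$$\|T_{\nu,i}\|_{\rm HS}\le C\,\mathbb P(E)^{3/4}a_{\nu,i}. \tag{17}$$
The decisive estimate concerns the nuclear norm. It involves the number of arguments of $\Phi_{\nu,i}$, rather than the much larger dimension of its range:
$$\|T_{\nu,i}\|_{\rm nuc}\le C\,\mathbb P(E)^{3/4}a_{\nu,i}\sqrt{2^\nu J}. \tag{18}$$

To prove it, let $S:L^2(Q_E)\to\ell^2$ be a contraction. Let $\mathcal Y$ be the real $\|\cdot\|_*$-ball of radius $R$ in $\mathbb H_{2^\nu J}$. By Hölder's inequality,
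$$\mathrm{tr}(ST_{\nu,i})=\mathbb E\big[1_E\langle S\Phi_{\nu,i}(y),\xi\rangle\big]\le\mathbb P(E)^{3/4}\Big(\mathbb E\sup_{z\in\mathcal Y}\langle S\Phi_{\nu,i}(z),\xi\rangle^4\Big)^{1/4}.$$
By (P2) and Cauchy's estimate, $\Phi_{\nu,i}$ is $(a_{\nu,i}/R)$-Lipschitz on $\mathcal Y$. The process under the supremum thus has sub-Gaussian increments for the metric $Ca_{\nu,i}\|z-z'\|_*/R$. For $0<u\le1$, the set $\mathcal Y$ is covered by $(3/u)^{2^\nu J}$ balls of radius $uR$. Dudley's inequality in its tail form (Vershynin [2018], Theorem 8.1.6) bounds the $L^4$-norm of the oscillation of such a process by a constant times the sum of the entropy integral and the diameter. This is at most $Ca_{\nu,i}\sqrt{2^\nu J}$, and the value at $z=0$ adds at most $Ca_{\nu,i}$. Taking the supremum over $S$ proves (18).

For an integer $l\ge0$, split $T_E=T'+T''+T'''$ as follows.

- $T'$ collects the terms with $\nu+(1+2\gamma)i\le l$. By (P1), its rank is at most $CA2^l$.
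- $T''$ collects the terms with $\nu>l$. By (17), $\|T''\|_{\rm HS}\le CA\,\mathbb P(E)^{3/4}2^{-hl}$.
- $T'''$ collects the rest. By (18) and $h'>h-1/2$,
$$\|T'''\|_{\rm nuc}\le CA\sqrt J\,\mathbb P(E)^{3/4}\sum_{\nu\le l}2^{(1/2-h)\nu-h'(l-\nu)}\le CA\sqrt J\,\mathbb P(E)^{3/4}2^{(1/2-h)l}.$$

For $j>(CA+2)2^l$, the $j$-th singular value therefore satisfies
$$s_j(T_E)\le2^{-l/2}\|T''\|_{\rm HS}+2^{-l}\|T'''\|_{\rm nuc}\le CA\sqrt J\,\mathbb P(E)^{3/4}2^{-al/2}.$$
For $j\le CA+2$ use $\|T_E\|\le CA\,\mathbb P(E)^{3/4}$, which follows from (17). Altogether,
$$s_j(T_E)\le e^{CR^2}\mathbb P(E)^{3/4}j^{-a/2}\qquad\text{for all }j\ge1 .$$

**Step 5: summation.** By (16) and Step 4, $\widetilde\Gamma_L^+\le\sum_EK_E$, where the positive operators $K_E$ satisfy $\mu_j(K_E)\le w_E^{a+1}j^{-a}$ with $w_E=e^{CR^2}\mathbb P(E)^{2\theta}$. Note that
$$\mathbb P(E)^{2\theta}\le\mathbb P(E_k)^\theta\,\mathbb P\big(\|x-x_{(0)}\|_*^2\ge t\big)^\theta .$$
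Choose $C_0$ so large that $\theta A_0$ exceeds the coefficient of $t$ in $CR^2$ by one. By (13) and (15), the sum $w=\sum_Ew_E$ is at most $e^{CJ}$ in (1b), and at most $e^{CJ^2}$ in (1c).

Given $j$, remove the leading $\lceil jw_E/w\rceil-1$ eigenvectors of each $K_E$. Fewer than $j$ vectors are removed in total. On their orthogonal complement,
$$\widetilde\Gamma_L^+\le\sum_Ew_E^{a+1}(jw_E/w)^{-a}=w^{a+1}j^{-a}.$$
This proves the proposition. ∎

### 4.5 Proof of Theorem 3

*(i).* The lower bound follows from Theorem 1(i), Proposition 1 and Lemma 1(a) with $\alpha=a$, $a+1$ and $2a$. For $\alpha=a+1$ use $\mu_j\le\mathrm{tr}\,\widetilde\Gamma_L^+/j$.

The upper bound is known in substance, and we include a short proof under the present assumptions. Let $Z_{j,\ell}$ be $\langle Z_\ell,\psi_j\rangle$ in (1b) and $V_\ell\psi_j(U_\ell)$ in (1c). Following Bereswill and Johannes [2011], for $j,k\le m$ let $\hat g_j$ and $\widehat\Gamma_{jk}$ be the sample means of
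$$\frac YL\sum_\ell Z_{j,\ell}\qquad\text{and}\qquad\frac1{L(L-1)}\sum_{\ell\ne\ell'}Z_{j,\ell}Z_{k,\ell'} .$$
They are unbiased for $(\Gamma\beta)_j$ and $\Gamma_{jk}$. If $L=1$, take $\widehat\Gamma=[\Gamma]_m$.

Given $X$, the $Z_{j,\ell}$ are independent over $\ell$ with mean $X_j$. Their unconditional fourth moments are bounded. So an average of at least $L/3$ of them has $L^4$-norm $\lesssim j^{-a/2}+L^{-1/2}$. The second statistic above is the average, over all splits of the panel into two nearly equal halves, of a product of two such averages. Both estimators therefore have variance $\lesssim(j^{-a}+L^{-1})/n$.

Let $\hat\beta$ minimise $\|\hat g-\widehat\Gamma f\|_{a/2}$ over $f\in\mathcal F\cap\mathbb H_m$. Let $e$ be the supremum over the same set of $\|\hat g-\widehat\Gamma f-\Pi_m\Gamma(\beta-f)\|_{a/2}$. By the Cauchy–Schwarz inequality and $\sum_kk^{-2p}<\infty$, we have $\mathbb Ee^2\lesssim(m+m^{a+1}/L)/n$. Comparing $\hat\beta$ with $\Pi_m\beta$ gives
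$$d^{-1}\|\hat\beta-\Pi_m\beta\|_{-a/2}\le\|[\Gamma]_m(\hat\beta-\Pi_m\beta)\|_{a/2}\le2e+2d\|\beta-\Pi_m\beta\|_{-a/2}.$$
On $\mathbb H_m$ we have $\|f\|_s^2\le m^{2s+a}\|f\|^2_{-a/2}$. Hence the risk is
$$\lesssim m^{2s+a+1}/n+m^{2s+2a+1}/(nL)+m^{-2(p-s)},$$
and it remains to optimise over $m$.

*(ii).* Put $D=L^{1/a}$. For each $m$ we construct a law in $\mathcal S$ with $\Gamma=\Lambda$, $|\xi_j|\le\sqrt2$ and
$$\langle\widetilde\Gamma_Lv,v\rangle\gtrsim\min\big(1,\ D/m,\ e^{cD}m^{-a}\big)\sum_{j\le m}v_j^2 . \tag{19}$$
Such a law has $\|X\|^2\le2\sum_j j^{-a}$. Theorem 2(i) and Lemma 1(b) then give the result after optimising over $m$. We use Bessel's inequality: for orthonormal functions $\phi_j$ of $Z$,
$$\langle\widetilde\Gamma_Lv,v\rangle\ge\sum_j\big(\mathbb E[\phi_j\langle v,\xi\rangle]\big)^2. \tag{20}$$

Let $c_0$ be a small constant. If $\min(m/D,e^{c_0D})<4$, take independent random signs as scores and $\phi_j=\mathrm{sign}\langle Z,\psi_j\rangle$. Then $(\mathbb E\phi_j\xi_j)^2\gtrsim\min(1,(D/j)^a)$, which implies (19).

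Otherwise let $N=2^{q+1}$ be the largest power of two not exceeding this minimum, so that $q\ge1$. For small $c_0$ we have $2q+1\le D$, and $j^{-a}/\tau^2\ge5$ for $j\le2q+1$. The idea is to store a decodable message in these coarse scores, and to let it determine how the fine scores depend on those of intermediate index.

For an automorphism $\pi$ of the group $\{\pm1\}^q$, consider the group of order $N$
$$\mathcal C=\big\{(u_0,u,u_0\pi(u)):u_0\in\{\pm1\},\ u\in\{\pm1\}^q\big\}\subset\{\pm1\}^{2q+1}.$$
Let $\#z$ be the number of negative entries of $z$. For a uniformly random $\pi$,
$$\mathbb E\sum_{z\in\mathcal C\setminus\{1\}}10^{-\#z}\le10^{-q-1}+1.1\,\frac{(1.1^q-1)\,1.1^q}{2^q-1}\le0.01+1.1\cdot0.21<\frac14 .$$
Fix $\pi$ for which the sum is at most $1/4$.

Let $z$ be uniform on $\mathcal C$, let $Q=\lceil m/N\rceil$, and let $\omega_1,\dots,\omega_Q,\omega'_1,\omega'_2,\dots$ be independent signs. List the following distinct nontrivial characters $\zeta_j(z,\omega)$ of $\mathcal C\times\{\pm1\}^Q$, in this order:

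- the $2q+1$ coordinates of $z$, with weight $\alpha_j=1$;
- the signs $\omega_1,\dots,\omega_Q$, with weight $\alpha_j=1$;
- the $(N-1)Q$ products of a nontrivial character of $\mathcal C$ with some $\omega_k$, with weight $\alpha_j=N^{-1/2}$.

The list has at least $m$ entries. Set $\xi_j=\alpha_j\zeta_j+(1-\alpha_j^2)^{1/2}\omega'_j$ along the list, and $\xi_j=\omega'_j$ afterwards. These scores are centred, orthonormal and bounded by $\sqrt2$.

To check sub-Gaussianity, note that $z$ consists of two uniform sign vectors, so it has constant $2$ by the Cauchy–Schwarz inequality. Given $z$, the rest of $\langle v,\xi\rangle$ is a combination of independent signs whose squared coefficients sum to at most $3\sum_{j>2q+1}v_j^2$. Hence the law belongs to $\mathcal S$.

Let $\hat z$ be the maximum likelihood estimate of $z$ from the first $2q+1$ coordinates of $Z$. A competitor differing from $z$ in $k$ places is preferred to $z$ with probability at most $\frac12e^{-5k/2}\le\frac1210^{-k}$. Thus $\mathbb P(\hat z\ne z)\le1/8$. Let $\hat\omega_k$ be the sign of coordinate $2q+1+k$ of $Z$.

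By symmetry of the noise, the coordinatewise products $(\hat zz,\hat\omega\omega)$ are independent of $(z,\omega,\omega')$. Consequently the functions $\phi_j=\zeta_j(\hat z,\hat\omega)$ are orthonormal, and $\mathbb E\phi_j\xi_l=0$ for $l\ne j$. Every character of $\mathcal C$ has expectation at least $3/4$ at $\hat zz$, which is independent of $\hat\omega\omega$. Since $D\le Q\le2m/N$, we obtain
$$(\mathbb E\phi_j\xi_j)^2\gtrsim N^{-1}(D/Q)^a\gtrsim N^{a-1}(D/m)^a\gtrsim\min\big(D/m,\ e^{c_0(a-1)D}m^{-a}\big).$$
Now (20) gives (19). ∎

### 4.6 Verification of the examples

*Phase variation.* Constants may depend on $G$. Both $\Gamma$ and $\Gamma_L$ commute with shifts, so they are diagonal, and (A.1) holds. At frequency $k$ the ratio of their entries is
$$\mathbb E\big|\mathbb E[\omega e^{-2\pi ikT}\mid Z]\big|^2\ge\big|\mathbb E[\omega\hat\omega\,e^{2\pi ik(\hat T-T)}]\big|^2$$
for any estimators $\hat\omega\in\{\pm1\}$ and $\hat T$. Estimate $\omega$ from the sign of the constant coefficient of $Z$, and $T$ from the phase of its first harmonic. Then $\mathbb P(\hat\omega\ne\omega)+\mathbb E\,\mathrm{dist}(\hat T,T)\le C\tau$, with distance measured on the circle. The ratio is thus at least $1/4$ when $|k|+1\le c/\tau$. Lemma 1 with $m\sim n^{1/(2p+a+1)}$ and Theorem 2(i) give the rate. Finally, $\|G(\cdot-t)-G\|^2\le C|t|$ because $a>2$, so (12) yields $\chi_L(P)\lesssim L$.

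*Intermittent regressors.* Bayes' formula and $\widetilde\Gamma\le dI$ give $\mathrm{tr}\,\widetilde\Gamma_L\le d\chi_L(P)\le de^{CL}$. The lower bound follows from Lemma 1(a) and Theorem 1(ii).

For the converse fix an integer $r\ge2$, on which constants may depend. Given $m$, choose a power of two $Q$ with $m\le Q^r\le2^rm$. Take the following independent variables:

- a Bernoulli variable $B$ with mean $\pi=Q^{1-a}$;
- signs $\omega_1,\dots,\omega_r$;
- indices $k_i$ uniform on $(iQ,(i+1)Q]$, for $i=1,\dots,r$.

The first $Q$ scores are further independent signs. In the group $(iQ,(i+1)Q]$ all scores vanish, except $\xi_{k_i}=B\omega_iQ^{a/2}$. The next $Q^r$ scores are $B\pi^{-1/2}\omega_1\cdots\omega_r$ times the column of a fixed $Q^r\times Q^r$ Hadamard matrix indexed by $(k_1,\dots,k_r)$. All later scores are independent signs. The scores are centred and orthonormal, and $\|X\|^2\le\sum_jj^{-a}+r+1/(a-1)$.

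Let $\phi_j=\mathrm{sign}\langle Z,\psi_j\rangle$ for $j\le(r+1)Q$. By symmetry these are independent uniform signs. Apply (20) to them and to the products $\phi_{l_1}\cdots\phi_{l_r}$ with one index in each of the $r$ groups. A single $\phi_j$ correlates only with $\xi_j$, with squared correlation $\gtrsim Q^{-a}$. A product correlates only with the Hadamard scores. Its vector of correlations is the column $(l_1,\dots,l_r)$ of the Hadamard matrix, times a factor $\gtrsim\pi^{1/2}Q^{-r}$. Orthogonality of the columns gives
$$\langle\widetilde\Gamma_Lv,v\rangle\gtrsim\pi Q^{-r}\sum_{j\le m}v_j^2\gtrsim m^{-1-(a-1)/r}\sum_{j\le m}v_j^2 .$$
By Lemma 1(b) and Theorem 2(i), a suitable $m$ yields risk $\lesssim r_\alpha(n)$ with $\alpha=a+1+(a-1)/r$. ∎
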